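# Exact Wasserstein Rates in the CLT for Linear Two-Time-Scale Stochastic Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Polyak-Ruppert averages of linear two-time-scale stochastic approximation with martingale noise. Kong, Zeng, Doan and Srikant showed that, with step sizes tuned to the horizon $K$, the scaled error is within $O(K^{-1/4})$ of its Gaussian limit in the Wasserstein-1 distance. We determine the exact worst-case rate. If the noise has $2+\beta$ moments and the slow step size decays as $k^{-b}$, the rate is $K^{b-1}+\rho_\beta(K)$. Here $\rho_\beta(K)=K^{-\beta/2}$ for $\beta<1$, and $\rho_\beta(K)=K^{-1/2}(\log K)^{1/\min\{\beta,2\}}$ for $\beta\ge1$. The matching lower bound holds for every stable system. These sharp powers of the logarithm appear to be new even for plain martingale sums. We also give upper bounds for state-dependent and Markovian noise.

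## I. Introduction

Two-time-scale stochastic approximation (TSA) solves a pair of coupled equations from noisy samples, moving one variable faster than the other. Gradient temporal-difference methods such as TDC are standard examples [19]. In the linear case the target $(x^*,y^*)$ solves $A_{ff}x+A_{fs}y=\vartheta_f$ and $A_{sf}x+A_{ss}y=\vartheta_s$, and the algorithm is

$$
\begin{aligned}
x_{k+1}&=x_k-\alpha_k(A_{ff}x_k+A_{fs}y_k-\vartheta_f-W_k),\\
y_{k+1}&=y_k-\gamma_k(A_{sf}x_k+A_{ss}y_k-\vartheta_s-V_k).
\end{aligned}\tag{1}
$$

The Polyak-Ruppert average of the iterates (TSA-PR) is asymptotically normal with the optimal covariance [2], [4]. To use this limit after $K$ steps, one needs a rate. Kong, Zeng, Doan and Srikant [1, Theorem 1] proved a Wasserstein-1 bound whose best value is $O(K^{-1/4})$. It is reached with step-size exponents that depend on $K$, and their simulations suggested that it is tight. We show that the true rate is polynomially faster, and we identify it.

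**Our contributions** are as follows.

1. Theorem 1 bounds the distance by $C(\rho_\beta(K)+K^{b-1})$. For the range $\beta\in(1/2,1)$ assumed in [1], this replaces $K^{-1/4}$ by $K^{-\beta/2}$. With four moments it gives $\sqrt{\log K/K}$. The step sizes need not depend on the horizon.
2. Theorem 2 gives a matching lower bound for every system, every admissible step-size schedule and every $\beta>0$.
3. Lemma 2 is a martingale CLT. As soon as more than three moments are bounded, it lowers the power of the logarithm in the known bound $K^{-1/2}\log K$, and the new power is optimal.
4. Theorem 3 covers state-dependent noise, and also Markovian noise, which [1] left for future work.

## II. Related Work

Table I lists the closest results. "Convex" denotes the largest difference between the probabilities of a convex set. A bound in that distance does not give the same bound in $\mathcal W_1$, nor conversely.

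**Table I.** Best rates of Gaussian approximation.

| Reference | Time scales | Noise | Distance | Rate |
|---|---|---|---|---|
| [1] | two | martingale | $\mathcal W_1$ | $K^{-1/4}$ |
| [6] | two | martingale; Markov | convex | $K^{-1/4}$; $K^{-1/6}$ (up to logarithms) |
| [9] | one | bounded i.i.d. | convex | $K^{-1/2}$, sharp |
| [10], [16] | plain sums | martingale, $\beta\ge1$ | $\mathcal W_1$ | $K^{-1/2}\log K$ |
| **Theorems 1, 2** | two | martingale, $\beta>0$ | $\mathcal W_1$ | $\rho_\beta(K)$, sharp |
| **Theorem 3(i)** | two | state-dependent or additive Markov | $\mathcal W_1$ | $K^{-1/2}\log K$ |
| **Theorem 3(ii)** | two | multiplicative Markov | $\mathcal W_1$ | $K^{-1/4}$ |

### A. Averaging on One and Two Time Scales

The asymptotic theory of TSA is developed in [3], [4], and finite-time moment bounds are given in [5]. The quantitative CLTs in [1] and [6] write the average as an unweighted noise sum plus a remainder, and bound the remainder in norm. This costs $K^{(b-1)/2}$.

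On one time scale, Wu, Li, Wei and Rinaldo [7] and Butyrin et al. [8] avoid this loss. They keep the weights of Polyak and Juditsky [2] and first compare the average with a Gaussian that has the finite-sample covariance. Butyrin, Moulines, Naumov and Samsonov [9] then obtained the sharp convex-distance rate $K^{b-1}$ for $b\in[1/2,1)$ and bounded i.i.d. data. We borrow this two-stage comparison. Their normal approximation relies on independence, which is not available here. Wasserstein bounds for nonlinear recursions on one time scale appear in [10], [11].

### B. Martingale Limit Theorems

For martingales with constant conditional covariance and bounded third moments, the bound $K^{-1/2}\log K$ was proved in one dimension by Röllin [13] and by Dedecker, Merlevède and Rio [14]. The latter also treat lower moments. Multivariate bounds are due to Srikant [15], Fang, Koike and Su [10], and Bonis [16]. The bounds in [10], [16] cover all $\mathcal W_p$, but keep the full factor $\log K$ however many moments are assumed.

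Our proof starts from Lindeberg's method with Gaussian smoothing, as in [12], [14]. The additional ingredient is a square-function estimate in the spirit of Littlewood-Paley theory. We also use a log-determinant inequality familiar from stochastic regression [17]. One of our lower bounds uses the classical complex Riesz product [18].

## III. Model and Preliminaries

Put $z_k=(x_k-x^*,y_k-y^*)\in\mathbb R^d$, $N_k=(W_k,V_k)$ and $D_k=\mathrm{diag}(\alpha_kI,\gamma_kI)$. Let $A$ be the block matrix of the system. Then (1) and its average read

$$
z_{k+1}=(I-D_kA)z_k+D_kN_k,\qquad \bar z_K=\frac1K\sum_{k=1}^Kz_k .
$$

We fix a filtration $(\mathcal H_k)$ such that $z_1$ is $\mathcal H_1$-measurable and $N_k$ is $\mathcal H_{k+1}$-measurable, and we write $\mathbb E_k=\mathbb E[\,\cdot\mid\mathcal H_k]$.

The norm $\|\cdot\|$ is the Euclidean (Frobenius) norm on vectors, matrices and tensors. The letter $Z$ denotes an independent standard Gaussian vector. The distance $\mathcal W_1(X,Y)$ is the supremum of $\mathbb Eh(X)-\mathbb Eh(Y)$ over 1-Lipschitz $h$.

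### A. Technical Assumptions

**Assumption 1 (System).** The matrices $-A_{ff}$ and $-\Delta$ are Hurwitz, where $\Delta=A_{ss}-A_{sf}A_{ff}^{-1}A_{fs}$.

**Assumption 2 (Noise).** For some $\beta>0$, $M<\infty$ and $\Gamma\succ0$, we have $\mathbb E\|z_1\|\le M$ and, for all $k$,

$$
\mathbb E_kN_k=0,\qquad \mathbb E_k[N_kN_k^T]=\Gamma,\qquad \mathbb E\|N_k\|^{2+\beta}\le M .
$$

**Assumption 3 (Step Size).** We have $\alpha_k=\alpha_1k^{-a}$ and $\gamma_k=\gamma_1k^{-b}$, with $\alpha_1,\gamma_1>0$ and $0<a\le b<1$. If $a=b$, we also require $\gamma_1/\alpha_1\le r_0$. The constant $r_0>0$ depends only on $A$ and is defined in Appendix A.

The setting of [1] has $\beta\in(1/2,1)$ and $1/2<a<b<1$. Assumption 1 makes $A$ invertible, and the limiting covariance is $\Sigma^*=A^{-1}\Gamma A^{-T}$.

Positive constants $C,c$ may change from line to line. They depend on the parameters in the assumptions, but not on $K$, on time indices, or on any other feature of the noise.

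## IV. Main Results

We first describe the average as a weighted sum of the noise. Define

$$
\Phi_{k,j}=(I-D_{k-1}A)\cdots(I-D_jA),\qquad \Phi_{j,j}=I,\qquad G_{k,j}=\Phi_{k,j+1}D_j\quad(j<k).
$$

With $J_K=\sum_{k=1}^K\Phi_{k,1}$ and $Q_j=\sum_{k=j+1}^KG_{k,j}$, we have the exact identities

$$
z_k=\Phi_{k,1}z_1+\sum_{j<k}G_{k,j}N_j,\qquad K\bar z_K=J_Kz_1+\sum_{j=1}^KQ_jN_j. \tag{2}
$$

Let $\tilde Q_j=Q_j-A^{-1}$ and $\Sigma_K=K^{-1}\sum_{j=1}^KQ_j\Gamma Q_j^T$. Call a unit vector *slow* if its fast coordinates vanish.

**Lemma 1.** *Under Assumptions 1 and 3, the following hold.*

*(i) $\|J_K\|\le C$ and $\|\sum_j\tilde Q_j\|\le C$.*

*(ii) $\|\tilde Q_j\|\le C(j^{b-1}+e^{-c(K-j)/K^b})$. In particular, $\|Q_j\|\le C$ and $\sum_j\|\tilde Q_j\|\le CK^b$.*

*(iii) $\|\Sigma_K-\Sigma^*\|\le CK^{b-1}$. For slow $v$ and large $K$, $v^T(\Sigma_K-\Sigma^*)v\ge cK^{b-1}$.*

*Proof.* See Appendix A. ∎

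For $K\ge2$, define

$$
\rho_\beta(K)=
\begin{cases}
K^{-\beta/2},&0<\beta<1,\\
K^{-1/2}(\log K)^{1/\beta},&1\le\beta<2,\\
K^{-1/2}(\log K)^{1/2},&\beta\ge2.
\end{cases}
$$

**Theorem 1.** *Under Assumptions 1–3, for every $K\ge2$,*

$$
\mathcal W_1\big(\sqrt K\bar z_K,\mathcal N(0,\Sigma_K)\big)\le C\rho_\beta(K), \tag{3}
$$

$$
\mathcal W_1\big(\sqrt K\bar z_K,\mathcal N(0,\Sigma^*)\big)\le C\big(\rho_\beta(K)+K^{b-1}\big). \tag{4}
$$

*If $\gamma_1/\alpha_1\le r_0$, then $C$ is uniform over exponents $a\le b$ in a compact subset of $(0,1)$.*

*Proof.* See Appendix C. ∎

**Technical Insights of Theorem 1.** The two errors in [1, Theorem 1] are fixed linear images of $\sqrt K\bar z_K$, so (4) applies to both. The bound in [1] is at least of order $K^{(b-1)/2}$, with $b>1/2$. Since $\beta>1/2$ there, (4) is smaller by a power of $K$ throughout that range. When $\gamma_1/\alpha_1\le r_0$, the uniformity statement also covers the horizon-dependent exponents $1/2+O(1/\log K)$ of [1], for which (4) is $O(\rho_\beta(K))$.

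The fast exponent $a$ does not appear in (4). Every fixed schedule with $b\le1/2$ attains $\rho_\beta(K)$, whether or not the time-scale gap $\alpha_K/\gamma_K$ stays bounded.

Testing (4) with $h(z)=\pm\|Bz\|$ gives the expected error.

**Corollary 1.** *Under Assumptions 1–3, for every matrix $B$ with $d$ columns,*

$$
\Big|\mathbb E\|B\bar z_K\|-K^{-1/2}\,\mathbb E\|B(\Sigma^*)^{1/2}Z\|\Big|\le C\|B\|K^{-1/2}\big(\rho_\beta(K)+K^{b-1}\big).
$$

With four moments and $b\le1/2$, the remainder is $O(\sqrt{\log K}/K)$, compared with $O(K^{-3/4})$ in [1].

### A. Optimality of the Rate

**Theorem 2.** *Let Assumptions 1 and 3 hold. Fix $\Gamma\succ0$, $\beta>0$, a deterministic $z_1$ and a slow vector $v$. There are $M,c,K_0>0$ such that, for each $K\ge K_0$, some noise sequence satisfying Assumption 2 gives*

$$
\mathcal W_1\big(\sqrt K\,v^T\bar z_K,\mathcal N(0,v^T\Sigma^*v)\big)\ge c\big(\rho_\beta(K)+K^{b-1}\big). \tag{5}
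$$

*If $b>1-\min\{\beta,1\}/2$, then every noise sequence satisfying Assumption 2 gives (5) for all large $K$.*

*Proof.* See Appendix D. ∎

Projection onto $v$ is 1-Lipschitz, so (4) is the exact order of the worst case over Assumption 2. The extremal noise in the first claim depends on $K$. It follows that a schedule has the optimal worst-case order if and only if $b\le1-\min\{\beta,1\}/2$.

The proofs also apply to the oracle error $K^{-1}\sum_kA^{-1}N_k$, for which $\tilde Q_j=0$. They show that its worst-case rate is $\rho_\beta(K)$. In this sense TSA-PR becomes Gaussian as quickly as the oracle does.

### B. State-Dependent and Markovian Noise

Either of the next two assumptions can replace Assumption 2.

**Assumption 4 (State-Dependent Noise).** We have $\mathbb E_kN_k=0$, $\|z_1\|_{L^3}\le M$ and $\|N_k\|_{L^3}\le M(1+\|z_k\|_{L^3})$. For some $\Gamma\succ0$ and a fixed linear map $\Lambda$,

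$$
\|\mathbb E_k[N_kN_k^T]-\Gamma-\Lambda(z_k)\|\le M\|z_k\|^2 .
$$

This holds when $A$ and $\vartheta$ are replaced at each step by unbiased i.i.d. samples with three moments, provided the noise at the solution has nonsingular covariance. TDC with i.i.d. transitions has this sampling structure.

**Assumption 5 (Markovian Noise).** The point $z_1$ is deterministic and $N_k=\varphi(X_k)+F(X_k)z_k$. Here $(X_k)$ is a uniformly geometrically ergodic Markov chain, and $\varphi,F$ are bounded with stationary mean zero. The long-run covariance $\Gamma=\lim_KK^{-1}\mathrm{Cov}(\sum_{k\le K}\varphi(X_k))$ is positive definite.

**Theorem 3.** *Let Assumptions 1 and 3 hold with $a\ge1/2$, and let $K\ge2$. Then $\mathcal W_1(\sqrt K\bar z_K,\mathcal N(0,\Sigma^*))$ is at most*

*(i) $C(K^{-1/2}\log K+K^{b-1})$ under Assumption 4, or under Assumption 5 with $F=0$;*

*(ii) $C(K^{1/2-a}+K^{b-1})$ under Assumption 5.*

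*Proof.* See Appendix E. ∎

Under Assumption 4, the bound in (i) is sharp by Theorem 2 with $\beta=1$. Part (ii) gives $K^{-1/4}$ at $a=b=3/4$. We do not claim that the Markovian bounds are sharp.

## V. Proof Sketches for Lemma 1 and Theorems 1 and 2

**Lemma 1.** The remainder $K^{-1/2}\sum_j\tilde Q_jN_j$ has size $K^{(b-1)/2}$, so no bound on its norm can give (4). However, $\sum_j\tilde Q_j$ telescopes to a bounded matrix. The remainder is therefore almost uncorrelated with the main term, and it changes the covariance only by the square of its size.

**Theorem 1.** We apply the following CLT to the weighted sum in (2). It allows singular weights, which matters because $Q_j$ degenerates near $j=K$, at different speeds in the two blocks.

**Lemma 2.** *Let $\xi_1,\dots,\xi_K\in\mathbb R^d$ be martingale differences with $\mathbb E_k[\xi_k\xi_k^T]=I$ and $\mathbb E\|\xi_k\|^{2+\beta}\le M$, where $\beta\ge1$ and $K\ge2$. Let $B_k$ be deterministic $d\times d$ matrices with $\|B_k\|\le M$. Then*

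$$
\mathcal W_1\Big(\sum_kB_k\xi_k,\ \mathcal N\big(0,\textstyle\sum_kB_kB_k^T\big)\Big)\le C(d,\beta,M)\,(\log K)^{1/\min\{\beta,2\}} .
$$

The proof is in Appendix B. Lindeberg's method loses a constant on each of the $\log K$ dyadic scales of the remaining time $K-k$. The loss is the conditional skewness of the noise times a third derivative of the smoothed test function. We show that these derivatives are square-summable across scales. Hölder's inequality then gives the stated power.

**Theorem 2.** For $\beta<1$, rare jumps of size $\sqrt K$ suffice. For $\beta\ge1$, we build a test function that oscillates on $\log K$ scales. We then let the skewness of the noise follow the oscillation that matches the remaining time.

## VI. Conclusion

For martingale noise with constant conditional covariance, the worst-case Wasserstein-1 rate of TSA-PR is $\rho_\beta(K)+K^{b-1}$. Its order depends only on the number of noise moments and on the slow step size. We have not tracked how the constants depend on the dimension or on the conditioning of $A$. Exact rates for Markovian noise and for nonlinear TSA are not settled here.

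## Appendix A. Analysis of the Averaging Weights

### A. Auxiliary Results

For $\eta\in\{\alpha,\gamma\}$ and $j\le k$, write $\mathcal E^\eta_{k,j}=\exp(-c\sum_{i=j}^{k-1}\eta_i)$, where $c$ may decrease between occurrences.

We have $\log(k/j)\le\sum_{i=j}^{k-1}1/i$, and $1/i\le c\eta_i/2$ for large $i$. Hence $(k/j)\mathcal E^\eta_{k,j}\le C(\mathcal E^\eta_{k,j})^{1/2}$. The ratios $\alpha_j/\alpha_k$ and $\gamma_j/\gamma_k$ can therefore be *absorbed* into $\mathcal E^\eta_{k,j}$. Since $\gamma_k\le C\alpha_k$, we may also bound $\mathcal E^\alpha$ by $\mathcal E^\gamma$. Finally,

$$
\sum_{k\ge j}\eta_k\mathcal E^\eta_{k,j}\le C,\qquad \sum_{j<k}\eta_j\mathcal E^\eta_{k,j}\le C. \tag{6}
$$

Indeed, the summands are at most $C(\mathcal E^\eta_{k,j}-\mathcal E^\eta_{k+1,j})$ and $C(\mathcal E^\eta_{k,j+1}-\mathcal E^\eta_{k,j})$, respectively.

**Lemma 3.** *Under Assumptions 1 and 3, for $j<k$,*

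$$
\|\Phi_{k,1}\|\le C\mathcal E^\gamma_{k,1},\qquad
\|G_{k,j}\|\le C(\alpha_k\mathcal E^\alpha_{k,j}+\gamma_k\mathcal E^\gamma_{k,j}),\qquad
\|D_k^{-1}G_{k,j}\|\le C\mathcal E^\gamma_{k,j}.
$$

*Proof.* Let $z_k=(x_k,y_k)$ solve the noiseless centered recursion. As in [3], set $w_k=x_k+A_{ff}^{-1}A_{fs}y_k$. Then

$$
y_{k+1}=(I-\gamma_k\Delta)y_k-\gamma_kA_{sf}w_k,\qquad
w_{k+1}=(I-\alpha_kA_{ff})w_k+A_{ff}^{-1}A_{fs}(y_{k+1}-y_k).
$$

By Lyapunov's theorem, there are $\mu>0$ and norms in which $I-tA_{ff}$ and $I-t\Delta$ contract by $1-\mu t$ for small $t>0$. Let $p_k$ and $s_k$ be these norms of $w_k$ and $y_k$. For some $\lambda\ge\mu$ depending only on $A$, and small step sizes,

$$
p_{k+1}\le(1-\mu\alpha_k)p_k+\lambda\gamma_k(p_k+s_k),\qquad
s_{k+1}\le(1-\mu\gamma_k)s_k+\lambda\gamma_kp_k .
$$

Define $r_0=\mu^2/(8\lambda^2)$, $\kappa=4\lambda/\mu$ and $r_k=\gamma_k/\alpha_k$. Choose $k_0$ so that these inequalities and $r_k\le r_0$ hold for $k\ge k_0$. For such $k$,

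$$
p_{k+1}\le(1-\tfrac34\mu\alpha_k)p_k+\lambda\gamma_ks_k .
$$

Put $t_k=s_k+\kappa r_kp_k$. We have $r_{k+1}\le r_k$, $\kappa\lambda r_k\le\mu/2$ and $\lambda\gamma_k=\kappa r_k\mu\alpha_k/4$. Hence

$$
t_{k+1}\le(1-\tfrac12\mu\gamma_k)s_k+\kappa r_k(1-\tfrac12\mu\alpha_k)p_k\le(1-\tfrac12\mu\gamma_k)t_k .
$$

Also $\kappa(1-\frac34\mu\alpha_k)+\lambda\gamma_k\le\kappa(1-\frac12\mu\gamma_k)$. Induction now gives, for $k\ge m\ge k_0$,

$$
s_k\le t_m\prod_{i=m}^{k-1}(1-\tfrac12\mu\gamma_i),\qquad
p_k\le p_m\prod_{i=m}^{k-1}(1-\tfrac12\mu\alpha_i)+\kappa t_m\prod_{i=m}^{k-1}(1-\tfrac12\mu\gamma_i).
$$

This proves $\|\Phi_{k,m}\|\le C\mathcal E^\gamma_{k,m}$. The bound extends to $m<k_0$, since only finitely many bounded factors are added.

Now start at time $m=j+1\ge k_0$ from $D_ju$, with $\|u\|=1$. Then $p_m\le C\alpha_j$ and $t_m\le C\gamma_j$. So the slow rows of $G_{k,j}$ are $O(\gamma_j\mathcal E^\gamma_{k,j})$, and the fast rows are $O(\alpha_j\mathcal E^\alpha_{k,j}+\gamma_j\mathcal E^\gamma_{k,j})$. For $j<k_0$ the same estimates follow from the bound on $\Phi$, because $\gamma_j\ge c$. Absorbing the step-size ratios finishes the proof. ∎

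### B. Proof of Lemma 1

(i) The sequence $\mathcal E^\gamma_{k,1}$ is summable, so $\|J_K\|\le C$. Summing $G_{k,j}A=\Phi_{k,j+1}-\Phi_{k,j}$ over $j<k\le K$ gives $\sum_jQ_jA=KI-J_K$. Thus $\sum_j\tilde Q_j=-J_KA^{-1}$.

(ii) We have $AG_{k,j}=D_k^{-1}(G_{k,j}-G_{k+1,j})$ and $G_{j+1,j}=D_j$. Summation by parts gives

$$
A\tilde Q_j=\sum_{k=j+1}^K(I-D_{k-1}^{-1}D_k)\,D_k^{-1}G_{k,j}-D_K^{-1}G_{K+1,j}.
$$

For $k>j$ we have $\|I-D_{k-1}^{-1}D_k\|\le C/k\le C\gamma_k/(j\gamma_j)$. By Lemma 3 and (6), the sum is $O(1/(j\gamma_j))=O(j^{b-1})$. The last term is at most $C\mathcal E^\gamma_{K,j}\le Ce^{-c(K-j)/K^b}$.

(iii) Expanding $Q_j=A^{-1}+\tilde Q_j$ and using (i) for the cross terms gives

$$
K(\Sigma_K-\Sigma^*)=\sum_j\tilde Q_j\Gamma\tilde Q_j^T+O(1).
$$

The upper bound follows from (ii). For slow $v$ and $j\ge K/2$, Lemma 3 gives

$$
\|Q_j^Tv\|\le C\sum_{k=j+1}^K\gamma_k\le C(K-j)K^{-b}.
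$$

Hence $\|\tilde Q_j^Tv\|\ge\frac12\|A^{-T}v\|$ for at least $cK^b$ indices $j$. Every summand above is positive semidefinite, so the lower bound follows. ∎

## Appendix B. Proof of the Martingale CLT

Steps 1 and 2 below hold for every $\beta>0$. We use them again in later appendices.

**Step 1: Notation and basic estimates.** Fix a 1-Lipschitz $h$ and define

$$
S_k=\sum_{j<k}B_j\xi_j,\qquad \Omega_k=I+\sum_{j=k}^KB_jB_j^T,\qquad u_k(x)=\mathbb Eh(x+\Omega_k^{1/2}Z),\qquad \ell_k=\|\Omega_k^{-1/2}B_k\|^2 .
$$

Then $\ell_k\le d$, $\Omega_{k+1}\preceq\Omega_k\preceq C\Omega_{k+1}$, and $u_k(x)=\mathbb Eu_{k+1}(x+B_kZ)$.

For every index set $\mathcal I$ and every $s>1$,

$$
\sum_{k\in\mathcal I}\ell_k\le C\log(1+|\mathcal I|),\qquad \sum_{k=1}^K\ell_k^s\le C_s. \tag{7}
$$

To prove the first bound, set $B_j=0$ for $j\notin\mathcal I$. This can only increase $\ell_k$ for $k\in\mathcal I$. Then sum the inequality

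$$
\ell_k=\mathrm{Tr}(I-\Omega_k^{-1}\Omega_{k+1})\le\log\det\Omega_k-\log\det\Omega_{k+1}.
$$

The first bound shows that the $n$-th largest $\ell_k$ is at most $C\log(1+n)/n$, which gives the second.

We have $\nabla u_k(x)=\mathbb E\nabla h(x+\Omega_k^{1/2}Z)$, with $\|\nabla h\|\le1$ almost everywhere. Placing all further derivatives on the Gaussian density yields

$$
|\nabla^{n+1}u_k(x)[v_0,\dots,v_n]|\le C_n\|v_0\|\prod_{i=1}^n\|\Omega_k^{-1/2}v_i\|. \tag{8}
$$

In particular, $f_k(w)=u_{k+1}(S_k+B_kw)$ satisfies $\|\nabla^nf_k\|\le C_n\ell_k^{(n-1)/2}$ for $n\ge1$.

Let $Y\sim\mathcal N(0,\sum_kB_kB_k^T)$. Adding $Z$ to the argument of $h$ changes an expectation by at most $\sqrt d$. Telescoping $\mathbb Eu_k(S_k)$ therefore gives

$$
|\mathbb Eh(S_{K+1})-\mathbb Eh(Y)|\le2\sqrt d+\Big|\sum_k\mathbb E[f_k(\xi_k)-f_k(Z)]\Big|. \tag{9}
$$

**Step 2: The case $\beta\le1$.** Expand $f_k$ to second order at $0$. The polynomial terms cancel in (9), because $\xi_k$ and $Z$ have the same first two conditional moments. The remainder is at most

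$$
C\min\{\ell_k^{1/2}\|w\|^2,\ \ell_k\|w\|^3\}\le C\ell_k^{(1+\beta)/2}\|w\|^{2+\beta}.
$$

Thus, with $C$ independent of the moment bound,

$$
\mathcal W_1(S_{K+1},Y)\le2\sqrt d+C\Big(\max_k\mathbb E\|\xi_k\|^{2+\beta}\Big)\sum_k\ell_k^{(1+\beta)/2}. \tag{10}
$$

Together with (7), this proves Lemma 2 for $\beta=1$.

**Step 3: A square-function estimate.** Let $\beta\ge1$. For a 3-tensor $T$, write $T[P_1,P_2,P_3]$ for the tensor $(v_1,v_2,v_3)\mapsto T[P_1v_1,P_2v_2,P_3v_3]$. Define

$$
g_k(x)=\|\nabla^3u_k(x)[I,\Omega_{k+1}^{1/2},B_k]\|,\qquad
\Psi_k(x)=\|\nabla u_k(x)\|^2+\|\Omega_k^{1/2}\nabla^2u_k(x)\|^2 .
$$

By (8), $0\le\Psi_k\le C$. We claim that

$$
\sum_k\mathbb E\,g_k(S_k)^2\le C. \tag{11}
$$

Let $H$ be smooth and bounded, with bounded gradient. Bessel's inequality for the orthonormal family $1,Z_1,\dots,Z_d$ and Gaussian integration by parts give

$$
\mathbb E\|H(Z)\|^2\ge\|\mathbb EH(Z)\|^2+\|\mathbb E\nabla H(Z)\|^2 .
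$$

Applying this twice,

$$
\begin{aligned}
\mathbb E\|\nabla u_{k+1}(x+B_kZ)\|^2&\ge\|\nabla u_k(x)\|^2+\|B_k^T\nabla^2u_k(x)\|^2,\\
\mathbb E\|\Omega_{k+1}^{1/2}\nabla^2u_{k+1}(x+B_kZ)\|^2&\ge\|\Omega_{k+1}^{1/2}\nabla^2u_k(x)\|^2+g_k(x)^2 .
\end{aligned}
$$

Add the two lines and use $\Omega_k=\Omega_{k+1}+B_kB_k^T$. This gives

$$
\mathbb E\Psi_{k+1}(x+B_kZ)\ge\Psi_k(x)+g_k(x)^2 .
$$

Now consider the entries of $\nabla u_{k+1}(x+B_kw)$ and $\Omega_{k+1}^{1/2}\nabla^2u_{k+1}(x+B_kw)$ as functions of $w$. By (8), their $n$-th derivatives are $O(\ell_k^{n/2})$ for $n\ge0$. By the product rule, the third derivatives of $w\mapsto\Psi_{k+1}(x+B_kw)$ are $O(\ell_k^{3/2})$. A second-order expansion therefore lets us replace $Z$ by $\xi_k$:

$$
\mathbb E\Psi_{k+1}(S_{k+1})\ge\mathbb E\Psi_k(S_k)+\mathbb Eg_k(S_k)^2-C\ell_k^{3/2}.
$$

Summing over $k$ and using (7) proves (11).

**Step 4: The case $\beta>1$.** It suffices to treat $1<\beta\le2$. Expand $f_k$ to third order at $0$. The remainder is at most

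$$
C\min\{\ell_k\|w\|^3,\ \ell_k^{3/2}\|w\|^4\}\le C\ell_k^{(1+\beta)/2}\|w\|^{2+\beta}.
$$

By (7), the remainders contribute $O(1)$ in total.

Put $t_k=\|\nabla^3u_k(S_k)[B_k,B_k,B_k]\|$ and $T_k=\mathbb E_k\|\xi_k\|^3$. The tensor in $t_k$ is the average of $\nabla^3f_k(Z)$ over $Z$. Hence $\|\nabla^3f_k(0)\|\le t_k+C\ell_k^{3/2}$, and the right side of (9) is at most $C+C\sum_k\mathbb E[t_kT_k]$.

We have $t_k\le C\ell_k$ by (8). Writing the middle $B_k$ as $\Omega_{k+1}^{1/2}(\Omega_{k+1}^{-1/2}B_k)$ also gives $t_k\le C\ell_k^{1/2}g_k(S_k)$. Since $\mathbb E_k\|\xi_k\|^2=d$, the conditional Hölder inequality gives $T_k^\beta\le d^{\beta-1}\mathbb E_k\|\xi_k\|^{2+\beta}$. So $\mathbb ET_k^\beta\le C$.

Let $q=\beta/(\beta-1)\ge2$, and omit the indices with $\ell_k=0$, which contribute nothing. The two bounds on $t_k$ give

$$
\ell_k(t_k/\ell_k)^q\le Ct_k^2/\ell_k\le Cg_k(S_k)^2 .
$$

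By Hölder's inequality, (7) and (11),

$$
\sum_k\mathbb E[t_kT_k]\le\Big(\sum_k\ell_k\,\mathbb ET_k^\beta\Big)^{1/\beta}\Big(\sum_k\ell_k\,\mathbb E(t_k/\ell_k)^q\Big)^{1/q}\le C(\log K)^{1/\beta}.
$$

This proves Lemma 2. ∎

## Appendix C. Non-Asymptotic CLT for TSA-PR

We prove Theorem 1. Take $\xi_k=\Gamma^{-1/2}N_k$ and $B_k=Q_k\Gamma^{1/2}$. By Lemma 1 these weights are bounded, and the initial term in (2) contributes $O(K^{-1/2})$. For $\beta\ge1$, (3) now follows from Lemma 2.

For $\beta<1$ we use (10). Lemma 1(ii) gives $\Omega_k\succeq(K-k+1)\Sigma^*-CK^bI$. Thus $\ell_k\le C/(K-k)$ whenever $K-k\ge C_1K^b$, for a suitable $C_1$. There are $O(K^b)$ other indices, and for them we use Hölder's inequality and (7). Together,

$$
\sum_k\ell_k^{(1+\beta)/2}\le CK^{(1-\beta)/2}+CK^{b(1-\beta)/2}(\log K)^{(1+\beta)/2}\le CK^{(1-\beta)/2}.
$$

Dividing (10) by $\sqrt K$ proves (3).

The matrix $X=\Sigma_K^{1/2}-(\Sigma^*)^{1/2}$ solves $\Sigma_K^{1/2}X+X(\Sigma^*)^{1/2}=\Sigma_K-\Sigma^*$. Taking the inner product with $X$ bounds its norm. Coupling the two Gaussians through the same $Z$ then gives

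$$
\mathcal W_1(\mathcal N(0,\Sigma_K),\mathcal N(0,\Sigma^*))\le\|X\|\le\lambda_{\min}(\Sigma^*)^{-1/2}\|\Sigma_K-\Sigma^*\|\le CK^{b-1}.
$$

This proves (4).

If $\gamma_1/\alpha_1\le r_0$, then $r_k\le r_0$ for all $k$. In that case $k_0$ and all the constants above depend on $(a,b)$ only through positive lower bounds on $a$ and $1-b$. This gives the uniformity claim. ∎

## Appendix D. Lower Bounds

We prove Theorem 2. Throughout, $K$ is large.

### A. Reduction to a Scalar Problem

Put $\sigma^2=v^T\Sigma^*v$, $q_k=\|\Gamma^{1/2}Q_k^Tv\|$ and $s_k^2=\sum_{j=k+1}^Kq_j^2$. Then $|q_k-\sigma|\le C\|\tilde Q_k\|$ and $s_0^2=Kv^T\Sigma_Kv$.

We will construct scalar martingale differences $\varepsilon_k$ with conditional variance one and $\mathbb E|\varepsilon_k|^{2+\beta}\le C$. Their sums $S_k=\sum_{j<k}q_j\varepsilon_j$ will satisfy

$$
\mathcal W_1(S_{K+1},\mathcal N(0,s_0^2))\ge c\sqrt K\rho_\beta(K). \tag{12}
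$$

We first show that this suffices. Choose unit vectors $e_k$ with $\Gamma^{1/2}Q_k^Tv=q_ke_k$. With independent standard Gaussian vectors $Z_k$, set

$$
N_k=\Gamma^{1/2}\big(\varepsilon_ke_k+(I-e_ke_k^T)Z_k\big).
$$

This noise satisfies Assumption 2 with $M$ independent of $K$, and $v^TQ_kN_k=q_k\varepsilon_k$. By Lemma 1(iii),

$$
w_0:=\mathcal W_1(\mathcal N(0,s_0^2/K),\mathcal N(0,\sigma^2))=\sqrt{2/\pi}\,\big|s_0/\sqrt K-\sigma\big|\ge cK^{b-1}.
$$

For i.i.d. Gaussian noise, the left side of (5) is at least $w_0-CK^{-1/2}$. For the constructed noise, it is at least $c\rho_\beta(K)-w_0-CK^{-1/2}$. The larger of these is at least

$$
\tfrac13\big(w_0+c\rho_\beta(K)\big)-CK^{-1/2}.
$$

Since $K^{-1/2}=o(\rho_\beta(K))$, this proves (5).

For arbitrary admissible noise, (3) shows that the left side of (5) is at least $w_0-C\rho_\beta(K)$. If $b>1-\min\{\beta,1\}/2$, then $\rho_\beta(K)=o(K^{b-1})$. This proves the second claim of the theorem.

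### B. Proof of (12) for $\beta<1$

Let $p=K^{-1-\beta/2}$. Let $\nu_k$ be i.i.d., equal to $K$ with probability $p$ and to $(1-pK)/(1-p)$ otherwise. Then $\mathbb E\nu_k=1$ and $\mathbb E\nu_k^{1+\beta/2}\le2$. Let $\varepsilon_k$ be $\sqrt{\nu_k}$ times an independent standard Gaussian.

The variables $X_k=q_k^2(\nu_k-1)/(2K)$ are centered, so

$$
\mathbb E\cos(S_{K+1}/\sqrt K)=e^{-s_0^2/(2K)}\prod_k\big(1+\mathbb E[e^{-X_k}-1+X_k]\big).
$$

Every factor is at least $1$. By Lemma 1(ii), at least $K/2$ indices have $q_k\ge\sigma/2$. For these, the event $\nu_k=K$ makes the factor at least $1+cp$.

The expectation thus exceeds its Gaussian value $e^{-s_0^2/(2K)}\ge c$ by at least $cpK=cK^{-\beta/2}$. The function $\sqrt K\cos(x/\sqrt K)$ is 1-Lipschitz, so (12) follows.

### C. Proof of (12) for $\beta\ge1$

**Step 1: Scales.** Fix $b<b_1<b_2<1$. Let $n_i=9^i\lceil K^{b_1}\rceil$ for $1\le i\le L$, where $L$ is the largest integer with $n_L\le K^{b_2}$. Then $L\asymp\log K$. Define disjoint time blocks and frequencies by

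$$
\mathcal I_i=\{k:n_i\le K-k<2n_i\},\qquad \omega_i=n_i^{-1/2}=3^{L-i}\omega_L .
$$

By Lemma 1(ii), every $k\in\mathcal I_i$ satisfies

$$
q_k\asymp1,\qquad s_k^2\asymp n_i,\qquad \sum_{j<k}q_j^2\asymp K .
$$

Put $R=2\pi L/\omega_L$ and $P=LR$. Every function $\sin(\omega_ix)$ is $R$-periodic. Write $\langle f\rangle$ for the mean of a $P$-periodic function over one period.

**Step 2: The test function.** We define $P$-periodic functions $\psi_i,g$ and numbers $\tau,\kappa$.

*If $1\le\beta<2$*, let $\mathcal J_i=[(i-1)R,iR)$ and set

$$
\psi_i(x)=\sin(\omega_ix)\,\mathbf 1\{x\bmod P\in\mathcal J_i\},\qquad g=\sum_i\psi_i,\qquad \tau=L^{1/\beta},\qquad \kappa=L^{-1}.
$$

*If $\beta\ge2$*, set

$$
\psi_i(x)=\sin(\omega_ix),\qquad g=\tfrac12\,\mathrm{Im}\prod_{j=1}^L\big(1+\sqrt{-1}\,L^{-1/2}\psi_j\big),\qquad \tau=1,\qquad \kappa=L^{-1/2}.
$$

In both cases $\psi_i$ is $\omega_i$-Lipschitz and $|g|\le1$. In the second case the latter follows from $(1+1/L)^{L/2}\le\sqrt e$. In both cases we also have $\tau^\beta\le L$ and $\tau^\beta\langle|\psi_i|\rangle\le1$.

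Let $h(x)=\int_0^xg$, which is 1-Lipschitz, and let $u_k(x)=\mathbb Eh(x+s_kZ)$. For $k\in\mathcal I_i$,

$$
u_k'''(x)=s_k^{-2}\,\mathbb E[g(x+s_kZ)(Z^2-1)],\qquad |u_k'''|\le Cn_i^{-1},\qquad |u_k''''|\le Cn_i^{-3/2}.
$$

We claim that

$$
\langle-\psi_iu_k'''\rangle\ge c\kappa/n_i\qquad(k\in\mathcal I_i). \tag{13}
$$

Put $m_k=\omega_i^2e^{-s_k^2\omega_i^2/2}\asymp n_i^{-1}$. The linear map $g\mapsto-u_k'''$ multiplies $\sin(\omega_ix)$ by $m_k$.

For $\beta\ge2$, this map is diagonal in the Fourier basis, so $\langle-\psi_iu_k'''\rangle=m_k\langle\psi_ig\rangle$. A product $\prod_{j\in\mathcal A}\psi_j$ contains only the frequencies $\sum_{j\in\mathcal A}\pm\omega_j$. By uniqueness of balanced ternary expansions, these include $\pm\omega_i$ only if $\mathcal A=\{i\}$. Hence $\langle\psi_ig\rangle=\frac14L^{-1/2}$, which gives (13).

For $\beta<2$, let $x\in\mathcal J_i$ be at distance $\delta(x)$ from the endpoints of $\mathcal J_i$. Since $g=\sin(\omega_i\,\cdot)$ on $\mathcal J_i$,

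$$
|u_k'''(x)+m_k\sin(\omega_ix)|\le2s_k^{-2}\,\mathbb E\big[|Z^2-1|\,\mathbf 1\{s_k|Z|\ge\delta(x)\}\big].
$$

The right side integrates over $\mathcal J_i$ to at most $C/s_k$. Using $R\ge L\sqrt{n_i}$, we get

$$
\langle-\psi_iu_k'''\rangle\ge\frac1P\Big(\frac{m_kR}{2}-\frac C{s_k}\Big)\ge\frac{c-C/L}{Ln_i},
$$

which gives (13) again.

**Step 3: The noise.** Outside the blocks, let $\varepsilon_k$ be a standard Gaussian independent of the past. For $k\in\mathcal I_i$, put $T_k=-\tau\psi_i(S_k)$. The two roots of $t^2=T_kt+1$ have opposite signs. Given the past, let $\varepsilon_k$ have the centered law on these roots. The quadratic equation gives

$$
\mathbb E_k\varepsilon_k^2=1,\qquad \mathbb E_k\varepsilon_k^3=T_k,\qquad |\varepsilon_k|\le1+|T_k| .
$$

In particular, $\mathbb E|\varepsilon_k|^3\le CL$ and $\mathbb E\varepsilon_k^4\le CL^2$ for all $k$.

Next, $S_k$ is nearly uniform modulo $P$. Let $k$ lie in a block, and let $f$ be $P$-periodic, bounded by $C$ and $C\omega_1$-Lipschitz. By (10) with $\beta=1$ and (7), $S_k$ is within $CL^2$ in $\mathcal W_1$ of a centered Gaussian with variance of order $K$. The derivative of that Gaussian's density has $L^1$ norm $O(K^{-1/2})$. Also, $f-\langle f\rangle$ has a primitive bounded by $CP$. Integration by parts gives

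$$
|\mathbb Ef(S_k)-\langle f\rangle|\le C(L^2\omega_1+PK^{-1/2})=o(1/L). \tag{14}
$$

Taking $f=|\psi_i|$ verifies the moment condition for $k\in\mathcal I_i$:

$$
\mathbb E|\varepsilon_k|^{2+\beta}\le\mathbb E(1+|T_k|)^\beta\le C\big(1+\tau^\beta\,\mathbb E|\psi_i(S_k)|\big)\le C .
$$

**Step 4: Summation.** Telescoping gives

$$
\mathbb Eh(S_{K+1})-\mathbb Eh(s_0Z)=\sum_k\mathbb E\big[u_k(S_k+q_k\varepsilon_k)-u_k(S_k+q_kZ)\big].
$$

The terms outside the blocks vanish. For $k\in\mathcal I_i$, a third-order expansion shows that the $k$-th term equals

$$
\frac{q_k^3\tau}6\,\mathbb E[-\psi_i(S_k)u_k'''(S_k)]+O(L^2n_i^{-3/2}).
$$

Apply (14) to $f=-n_i\psi_iu_k'''$ and use (13). Since $\kappa\ge1/L$, the term is at least $c\tau\kappa/n_i$. Block $\mathcal I_i$ has $n_i$ elements, so the total is at least

$$
cL\tau\kappa=cL^{1/\min\{\beta,2\}} .
$$

This proves (12) and Theorem 2. With $q_k\equiv1$, the same construction shows that Lemma 2 is sharp. ∎

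## Appendix E. State-Dependent and Markovian Noise

### A. A CLT with Random Conditional Covariances

**Lemma 4.** *Let $\xi_k$ be martingale differences with $\|\xi_k\|_{L^3}\le M$, and let $B_k$ be deterministic with $\|B_k\|\le M$. Suppose that $\mathbb E_k[\xi_k\xi_k^T]=I+U_k+R_k$, where $U_k$ is $\mathcal H_k$-measurable and $\mathbb E\|R_k\|\le Mk^{-1/2}$. Put $U_{k,i}=\mathbb E_iU_k$ and $\theta_{k,i}=\|U_{k,i+1}-U_{k,i}\|_{L^2}$. Assume that*

$$
\sup_i\sum_{k\ge i}\|U_{k,i}\|_{L^3}^2\le M,\qquad \sup_i\sum_{k>i}\theta_{k,i}\le M,\qquad \sup_k\sum_{i<k}\theta_{k,i}\le M .
$$

*Then, for $K\ge2$, $\mathcal W_1(\sum_{k\le K}B_k\xi_k,\mathcal N(0,\sum_{k\le K}B_kB_k^T))\le C\log K$.*

*Proof.* We use the notation of Appendix B, whose Step 1 needs no covariance assumption. For $i\le k$, define

$$
H_{k,i}(x)=B_k^T\nabla^2u_i(x)B_k,\qquad a_{k,i}=\mathbb E\langle H_{k,i}(S_i),U_{k,i}\rangle,\qquad \lambda_{k,i}=\|\Omega_i^{-1/2}B_k\| .
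$$

Note that $\sum_{k\ge i}\lambda_{k,i}^2\le d$ and $\lambda_{k,i}^2\le\ell_k$.

Expand $f_k$ to second order in (9). The matrix $\nabla^2f_k(0)$ is $O(\ell_k^{1/2})$. It differs by $O(\ell_k)$ from $H_{k,k}(S_k)$, which is the average of $\nabla^2f_k(Z)$ over $Z$. Thus

$$
\mathbb E[f_k(\xi_k)-f_k(Z)]=\tfrac12a_{k,k}+O(\ell_k+\ell_k^{1/2}k^{-1/2}).
$$

By (7) and Cauchy-Schwarz, the error terms sum to $O(\log K)$. It remains to bound $\sum_k|a_{k,k}|$.

For $i<k$, since $\mathbb E_iU_{k,i+1}=U_{k,i}$,

$$
\begin{aligned}
a_{k,i+1}-a_{k,i}={}&\mathbb E\big\langle\mathbb E_iH_{k,i+1}(S_{i+1})-H_{k,i}(S_i),\ U_{k,i}\big\rangle\\
&+\mathbb E\big\langle H_{k,i+1}(S_{i+1})-H_{k,i+1}(S_i),\ U_{k,i+1}-U_{k,i}\big\rangle .
\end{aligned}
$$

The function $w\mapsto H_{k,i+1}(S_i+B_iw)$ has Gaussian average $H_{k,i}(S_i)$. By (8), its $n$-th derivatives are $O(\lambda_{k,i}\ell_i^{n/2})$.

A first-order expansion and Hölder's inequality bound the first term by

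$$
C\lambda_{k,i}\ell_i\,\mathbb E\big[(1+\|\xi_i\|^2)\|U_{k,i}\|\big]\le C\lambda_{k,i}\ell_i\|U_{k,i}\|_{L^3}.
$$

The second term is at most $C\lambda_{k,i}\ell_i^{1/2}\theta_{k,i}\le C(\ell_k+\ell_i)\theta_{k,i}$. Also $|a_{k,1}|\le C\lambda_{k,1}\|U_{k,1}\|_{L^3}$.

By Cauchy-Schwarz, $\sum_{k\ge i}\lambda_{k,i}\|U_{k,i}\|_{L^3}\le C$ for each $i$. Summing over $i$ and $k$ gives $\sum_k|a_{k,k}|\le C+C\sum_i\ell_i\le C\log K$. ∎

### B. Proof of Theorem 3

Lemma 3 and (6) give

$$
\|G_{k,j}\|\le C\alpha_k,\qquad \sum_{j<k}\|G_{k,j}\|\le C,\qquad \sum_{k>j}\|G_{k,j}\|\le C,\qquad \sum_{j<k}\alpha_j\|G_{k,j}\|\le C\alpha_k. \tag{15}
$$

Since $\mathcal E^\eta_{k,j}=\mathcal E^\eta_{k,i}\mathcal E^\eta_{i,j}$ and $\eta_k\le\eta_j$ for $j<i\le k$, they also give

$$
\sum_{k\ge i}\sum_{j<i}\|G_{k,j}\|^2\le C\sum_{\eta\in\{\alpha,\gamma\}}\Big(\sum_{k\ge i}\eta_k\mathcal E^\eta_{k,i}\Big)\Big(\sum_{j<i}\eta_j\mathcal E^\eta_{i,j}\Big)\le C. \tag{16}
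$$

In each case below we apply Lemma 4 with $B_k=Q_k\Gamma^{1/2}$. As in Appendix C, the initial term costs $O(K^{-1/2})$, and replacing $\Sigma_K$ by $\Sigma^*$ costs $O(K^{b-1})$.

**State-dependent noise.** Apply the Burkholder and Minkowski inequalities to (2), and use (15). This gives

$$
\|z_k\|_{L^3}\le C\sqrt{\alpha_k}\,\Big(1+\max_{j<k}\|z_j\|_{L^3}\Big).
$$

The prefactor is eventually below $1/2$, so $\sup_k\|z_k\|_{L^3}\le C$ by induction. Hence $\|z_k\|_{L^3}\le C\sqrt{\alpha_k}$ and $\|N_k\|_{L^3}\le C$.

Take $\xi_k=\Gamma^{-1/2}N_k$ and $U_k=\Gamma^{-1/2}\Lambda(z_k)\Gamma^{-1/2}$. Then $\mathbb E\|R_k\|\le C\alpha_k\le Ck^{-1/2}$. For $i\le k$ we have $\mathbb E_iz_k=\Phi_{k,1}z_1+\sum_{j<i}G_{k,j}N_j$. Therefore

$$
\theta_{k,i}\le C\|G_{k,i}\|\quad(i<k),\qquad \|U_{k,i}\|_{L^3}^2\le C\|\Phi_{k,1}\|^2+C\sum_{j<i}\|G_{k,j}\|^2 .
$$

By (15) and (16), Lemma 4 applies. This proves (i) under Assumption 4.

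**Markovian noise.** We use the standard Poisson-equation decomposition; see [5], [15]. Let $\mathsf P$ be the transition kernel and take $\mathcal H_k=\sigma(X_1,\dots,X_k)$. The functions $\hat\varphi=\sum_{n\ge0}\mathsf P^n\varphi$ and $\hat F=\sum_{n\ge0}\mathsf P^nF$ are bounded. Define

$$
\begin{aligned}
\zeta_k&=\hat\varphi(X_{k+1})-\mathsf P\hat\varphi(X_k),&\qquad \zeta_k'&=\big(\hat F(X_{k+1})-\mathsf P\hat F(X_k)\big)z_k,\\
\chi_k&=\hat\varphi(X_k)+\hat F(X_k)z_k,&\qquad \chi_k'&=\hat F(X_{k+1})(z_{k+1}-z_k).
\end{aligned}
$$

Then $\zeta_k$ and $\zeta_k'$ are martingale differences, $\|\chi_k'\|\le C\alpha_k(1+\|z_k\|)$, and

$$
N_k=\zeta_k+\zeta_k'+(\chi_k-\chi_{k+1})+\chi_k' .
$$

The matrix $\mathbb E_k[\zeta_k\zeta_k^T]$ is a bounded function of $X_k$ with stationary mean $\Gamma$. Take $\xi_k=\Gamma^{-1/2}\zeta_k$ and $R_k=0$. Uniform ergodicity gives $\|U_{k,i}\|\le Ce^{-c(k-i)}$, so Lemma 4 yields

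$$
\mathcal W_1\Big(\sum_jQ_j\zeta_j,\ \mathcal N(0,K\Sigma_K)\Big)\le C\log K .
$$

It remains to bound $K\bar z_K-\sum_jQ_j\zeta_j$. We use the identity

$$
G_{k,j-1}=G_{k,j}(D_j^{-1}-A)D_{j-1}\qquad(2\le j<k). \tag{17}
$$

*Suppose $F=0$.* Then $\zeta_k'=\chi_k'=0$ and $\chi_k$ is bounded. By summation by parts, the difference has norm at most $C+C\sum_{j\ge2}\|Q_{j-1}-Q_j\|$. Summing (17) over $k$ gives

$$
Q_{j-1}-Q_j=Q_j(D_j^{-1}D_{j-1}-I)-\tilde Q_jAD_{j-1}.
$$

By Lemma 1(ii) and $b\ge a\ge1/2$, the difference is therefore at most

$$
C\sum_{j\le K}\big(j^{-1}+j^{-1/2}\|\tilde Q_j\|\big)\le C(\log K+K^{b-1/2}).
$$

Dividing by $\sqrt K$ completes the proof of (i).

*For general $F$*, write

$$
z_k=\Phi_{k,1}z_1+\sum_{j<k}G_{k,j}(\zeta_j+\zeta_j')+\delta_k,\qquad \delta_k=\sum_{j<k}G_{k,j}(\chi_j-\chi_{j+1}+\chi_j').
$$

For $k\ge2$, let $m_k=1+\max_{j<k}\|z_j\|_{L^2}$. One step of the recursion gives $\|z_k\|_{L^2}\le Cm_k$, so $\|\chi_j\|_{L^2}\le Cm_k$ for all $j\le k$. By (17), $\|G_{k,j-1}-G_{k,j}\|\le C\alpha_j\|G_{k,j}\|$. Summation by parts and (15) then give $\|\delta_k\|_{L^2}\le C\alpha_km_k$.

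Orthogonality of the martingale terms now gives $\|z_k\|_{L^2}\le C\sqrt{\alpha_k}\,m_k$. As before, $m_k\le C$ by induction. Hence $\|\zeta_k'\|_{L^2}\le C\sqrt{\alpha_k}$ and $\|\delta_k\|_{L^2}\le C\alpha_k$. Consequently,

$$
\Big\|K\bar z_K-\sum_jQ_j\zeta_j\Big\|_{L^2}\le C+\Big\|\sum_jQ_j\zeta_j'\Big\|_{L^2}+\sum_k\|\delta_k\|_{L^2}\le CK^{1-a}.
$$

Since $\log K\le CK^{1-a}$, dividing by $\sqrt K$ proves (ii). ∎
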